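# The algebraic degree of least-squares orthogonalization

Claude

*Autonomous unpublished manuscript*

## Abstract

The orthogonal set nearest, in the least-squares (LS) sense, to $N$ linearly independent vectors can be computed by semidefinite programming, but closed forms are known only for $N=2$ and for special vector sets. For real and for complex vectors, and for every $N$, we determine the degree $\delta_N$ of the minimal error as an algebraic function of the Gram matrix. The degrees are given by an explicit generating function and satisfy $\log\delta_N\sim N\log N$. In the real case they begin $1,2,8,52,484,5968$.

We also prove that the Galois group is the full symmetric group on $\delta_N$ letters. Hence for $N\ge3$ no formula valid for general vector sets can be built from arithmetic operations, radicals, and eigendecompositions of matrices of order less than $\delta_N$. The same holds for minimum-error detection of $N$ general linearly independent pure quantum states with general priors. The method also yields the maximum likelihood degree of the Gaussian correlation model in every dimension.

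*AMS classification:* 65F25; 14N10; 12F10; 90C22

*Keywords:* Orthogonalization; Least-squares; Algebraic degree; Galois group; Quantum detection

## 1. Introduction

Let $s_1,\dots,s_N$ be linearly independent vectors in a real or complex Hilbert space. The LS orthogonalization problem asks for mutually orthogonal vectors $h_k$, of unrestricted norms, that minimize

$$E=\sum_{k=1}^N\|s_k-h_k\|^2. \tag{1}$$

If the norms of the $h_k$ are prescribed, one matrix square root solves the problem. With free norms it is much harder [8]. Eldar [9] showed that it is a semidefinite program (SDP), equivalent to minimum-error quantum detection, and obtained closed forms for symmetric vector sets. She described a general closed form as a difficult unsolved problem.

In quantum detection the question goes back to the 1970s. Helstrom [12] solved the case of two states. Belavkin [3] and Mochon [15] solved the inverse problem of finding the priors for which a given measurement is optimal. Other exact solutions rely mostly on symmetry; see [14,20]. Closest to our work, Singal and Ghosh [19] reduced the linearly independent case to a polynomial system, which they solved by continuation.

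In this paper we count the solutions of the optimality equations for every $N$ (Theorem 1) and determine their Galois group (Theorem 2). It follows that the general problem has no solution by radicals once $N\ge3$. Allowing matrix square roots and singular value decompositions does not help unless the matrices have order at least $\delta_N=N^{N+o(N)}$. These statements concern general vector sets and finite algebraic formulas. They do not exclude formulas for special families, or infinite series.

Galois theory was applied to geometric optimization by Bajaj [2]. The algebraic degree of a *generic* SDP was found in [16,4], but those formulas do not apply to the rank-one, block diagonal data here. In the real case $\delta_N$ is the Euclidean distance degree [7] of the closure of the set of invertible matrices with orthogonal columns. A related count, the maximum likelihood degree of the correlation model, was computed numerically in small dimensions by Améndola and Zwiernik [1]. We obtain it in all dimensions (Theorem 3).

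Section 2 derives the optimality equations. They say that the square of an unknown matrix lies in the span of $N$ rank-one matrices. In Section 3 we solve a limiting form of the counting problem with a general subspace in place of this span. In Section 4 we pass from general subspaces to the special one, which amounts to taking the logarithm of a generating function. Section 5 gives numerical values, Section 6 determines the Galois group, and Section 7 treats correlation matrices.

## 2. The optimality equations

We write $\operatorname{dg}$ for the diagonal of a matrix, viewed as a vector or as a diagonal matrix, and $\mathbb T_n=(\mathbb C\setminus\{0\})^n$. "General" means outside a proper algebraic subset.

Let $S$ have columns $s_k$ and let $G=S^*S$. The function $\operatorname{Tr}(GK^{-1})$ has a unique minimizer over the positive definite matrices with unit diagonal, since it has positive definite Hessian and tends to infinity at the boundary. Its critical points are given by

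$$KWK=G,\qquad W\text{ diagonal},\qquad \operatorname{dg}K=I. \tag{2}$$

At the minimizer put $\widehat H=SK^{-1}$ and $J=\operatorname{Tr}(GK^{-1})=\operatorname{Tr}W$. Then $\widehat H^*\widehat H=W$ and $\widehat H^*S=WK$, so the columns of $\widehat H$ are orthogonal and have error $\operatorname{Tr}G-J$.

This is optimal, by the duality argument of [9]. Indeed, $K_{kk}=1$ implies $\Delta=SK^{-1}S^*\ge s_ks_k^*$. If $h_k=b_ky_k$ with orthonormal $y_k$, then

$$E\ge\operatorname{Tr}G-\sum_k|\langle y_k,s_k\rangle|^2\ge\operatorname{Tr}G-\operatorname{Tr}\Delta=\operatorname{Tr}G-J.$$

When $\operatorname{Tr}G=1$, $J$ is the optimal probability of detecting the states $s_k/\|s_k\|$ with priors $\|s_k\|^2$.

We now complexify. In the *real case*, $\mathcal V_n$ is the space of complex symmetric $n\times n$ matrices, and conjugation is by complex orthogonal matrices. In the *complex case*, $\mathcal V_n$ is the space of all $n\times n$ matrices, and conjugation is by invertible matrices. Put $v_n=\dim\mathcal V_n$.

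The pairs $(K,W)$ in (2) form an irreducible variety of dimension $v_N$. Its image in $\mathcal V_N$ is dense, since it contains every positive definite $G$. Thus (2) has a finite number $\delta_N$ of solutions for general $G$, all simple. We set $\delta_0=1$. On every branch the critical value satisfies

$$dJ=\operatorname{Tr}(K^{-1}dG). \tag{3}$$

So $J$ determines the branch, and $\delta_N$ is the degree of $J$ over the field $\mathbb C(G)$.

With $\Omega=G^{-1}$ and $D=W^{-1}$, we will also use the system

$$K\Omega K=D,\qquad D\text{ diagonal and invertible},\qquad\operatorname{dg}K=c. \tag{4}$$

For $c\in\mathbb T_N$, a diagonal rescaling reduces (4) to (2).

## 3. A degeneration of the squaring map

### 3.1. Multiplicities

We use pullback and specialization of cycles as in [10], and equivariant multiplicities as in [5].

Let $\mathcal C$ be a $d$-dimensional cycle in a product of two vector spaces, invariant under scaling of each factor. Put $e(\mathcal C)=\sum_j m_jz^{-j}$, where $m_j$ counts the points of $\mathcal C$ on $j$ general affine hyperplanes in the second factor and $d-j$ in the first. Then $e$ is additive, multiplicative on products, and unchanged by linear embeddings of the factors. A proper intersection with a linear hyperplane in the second factor multiplies $e$ by $z$.

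For a positive integer $w$, the value at $z=w$ is the multiplicity for the single scaling with weights $(1,w)$. That multiplicity is defined for every cycle invariant under this scaling, and is preserved by equivariant isomorphisms and specializations. For an ordinary cone it is the degree.

### 3.2. The limit cycle

Let $\mathcal L_n$ be the limit cycle, as $t\to0$, of

$$\{(A,M)\in\mathcal V_n\times\mathcal V_n: A^2=tM\}.$$

It has dimension $v_n$, and its points satisfy $A^2=0$ and $AM=MA$.

This cycle has a *splitting property*. Near a matrix consisting of two blocks with disjoint spectra, we can write $M=g(M_0\oplus M_1)g^{-1}$ with $g,M_0,M_1$ analytic in $M$. Every $A$ commuting with $M$ splits in the same way. Hence $\mathcal L_n$ is locally the pullback of $\mathcal L_{n_0}\times\mathcal L_{n_1}$.

The square-zero matrices of rank $j$ form one conjugacy class in $\mathcal V_n$, whose conormal space at $A$ is the commutant of $A$. Thus, as in [18], the equations $A^2=0$, $AM=MA$ define the union of the closures $\mathcal L_{n,j}$ of these conormal bundles. Each has dimension $v_n$.

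If $A$ has rank $j$, it identifies the actions of $M$ on $\mathbb C^n/\ker A$ and on $\operatorname{im}A$. So $M$ has at most $n-j$ distinct eigenvalues, and direct sums show that this bound is attained. A general point of $\mathcal L_{n,j}$ therefore splits into $n-2j$ blocks of size one and $j$ blocks of size two, with $A\neq0$ on each of the latter.

On a block of size one, $a^2=tm$ specializes to a double line. On a block of size two, write $A=aI+B$ with $B$ traceless, and $M=mI+bB$. The equations become $a=tb/2$ and $a^2-\det B=tm$, whose limit is reduced where $B\ne0$. Consequently

$$\mathcal L_n=\sum_{j\le n/2}2^{n-2j}\mathcal L_{n,j}. \tag{5}$$

### 3.3. Its multiplicity

We compute the polynomial $P_n(z)=z^{v_n}e(\mathcal L_n)$, with $P_0=1$. For a vector bundle with Chern roots $\xi$, put $\operatorname{eu}_w=\prod(w+\xi)$. On a Grassmannian, $U$ is the tautological bundle and $\mathcal M=\{M\in\mathcal V_n:MU\subseteq U\}$. If $x_a$ are the Chern roots of the dual bundle $U^\vee$, the standard integration formula is

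$$\int_{\mathrm{Gr}(r,n)}f=\frac1{r!}\operatorname{Res}\frac{f\prod_{a\ne b}(x_a-x_b)}{\prod_ax_a^n}.$$

Here $\operatorname{Res}$ is the coefficient of $(x_1\cdots x_r)^{-1}$ in the expansion at $x=0$.

*Real case.* Over the variety $\mathrm{OG}(j,n)$ of isotropic subspaces, take $A\in S^2U$ and $M\in\mathcal M$. The commutator $[M,A]$ lies in $\wedge^2U$. Where $A$ has rank $j$, its vanishing imposes independent linear conditions on $M$ and defines the conormal bundle. Where $A$ has corank $k>0$, we lose $\binom{k+1}2$ parameters and only $\binom k2$ equations. So there is no further component, and

$$z^{v_n}e(\mathcal L_{n,j})=\int_{\mathrm{OG}(j,n)}\frac{\operatorname{eu}_z(\mathcal V_n/\mathcal M)\operatorname{eu}_{1+z}(\wedge^2U)}{\operatorname{eu}_1(S^2U)}.$$

The bundle $\mathcal V_n/\mathcal M$ has class $S^2U^\vee+U^\vee\otimes(\mathbb C^n-U-U^\vee)$, and $\mathrm{OG}(j,n)$ is the zero locus of a section of $S^2U^\vee$. With (5) this gives

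$$P_n=\sum_{j=0}^{\lfloor n/2\rfloor}\frac{2^{n-j}}{j!\,z^j}\operatorname{Res}\prod_{a=1}^j\frac{(z+x_a)^n}{x_a^{n-1}(1-2x_a)}\prod_{a<b}\frac{(x_a+x_b)(1+z-x_a-x_b)(x_a-x_b)^2}{(z+x_a+x_b)(1-x_a-x_b)((x_a-x_b)^2-z^2)}. \tag{6}$$

*Complex case.* Over $\mathrm{Gr}(r,n)$, take $A\in\operatorname{Hom}(\mathbb C^n/U,U)$ and $M\in\mathcal M$. Both $A$ and $[M,A]$ lie in the cotangent bundle, while $\mathcal V_n/\mathcal M$ is the tangent bundle. The localized Euler class of the section $[M,A]$ pushes forward to a combination of the $\mathcal L_{n,j}$.

Over a general point of $\mathcal L_{n,j}$ there are $\binom{n-2j}{r-j}$ choices of an $M$-invariant $U$ between $\operatorname{im}A$ and $\ker A$. Each counts once. To see this, split into blocks: the only nontrivial case is $n=2$, $r=1$, with the reduced equation $a_{12}(m_{11}-m_{22})=0$. Summing over $r$ reproduces (5). Hence, with $\phi(x)=(z+x)(1+z-x)/(1-x)$,

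$$P_n=\sum_{r=0}^n\frac1{r!}\operatorname{Res}\frac{\prod_{a=1}^r(\phi(x_a)/x_a)^n\prod_{a\ne b}(x_a-x_b)}{\prod_{a,b}\phi(x_a-x_b)}. \tag{7}$$

## 4. The algebraic degree

Factor a general $\Omega\in\mathcal V_n$ as $T'T$, with $T'=T^{\mathsf T}$ in the real case. Put

$$A=TKT',\qquad\Theta_k=Te_ke_k^{\mathsf T}T',\qquad M(\lambda)=\sum_k\lambda_k\Theta_k.$$

With $D=\operatorname{diag}\lambda$, the equation $K\Omega K=D$ reads $A^2=M(\lambda)$.

### 4.1. Transversality

Varying $T,T'$ translates the map $\lambda\mapsto M(\lambda)$ by a group acting transitively on the invertible matrices of $\mathcal V_n$. By Kleiman's theorem [13], the pullback of $\mathcal L_n$ over $\mathbb T_n$ has pure dimension $n$, and the pullback of $\{A^2=M\}$ is smooth of dimension $n$. We need three further facts for general $\Omega$ and all $\lambda\in\mathbb T_n$.

**(T1)** *If $B^2=0$, $B$ commutes with $M(\lambda)$, and $\operatorname{Tr}(B\Theta_k)=0$ for all $k$, then $B=0$.*

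Otherwise we can choose such $(\lambda,B)$ analytically in $T,T'$ on an open set, with $B\neq0$ of constant rank. Since $B$ moves in a conjugacy class, $\operatorname{Tr}(M\,dB)=0$. Also $\operatorname{Tr}(MB)=0$, so $\operatorname{Tr}(B\,dM)=0$. The terms in $d\lambda$ vanish by assumption. The remaining terms $dT\,DT'+TD\,dT'$ of $dM$ range over all of $\mathcal V_n$, which forces $B=0$.

**(T2)** *If $A^2=M(\lambda)$, or if $A\ne0$ and $(A,M(\lambda))\in\mathcal L_n$, then $\operatorname{dg}K\ne0$.*

In the second case apply (T1) to $B=AM^{-2}$, for which $\operatorname{Tr}(B\Theta_k)=K_{kk}/\lambda_k^2$. In the first case, the pairs $(K,D)$ with $\operatorname{dg}K=0$ form a family of dimension at most $v_n$. Since $\Omega=K^{-1}DK^{-1}$ is constant on the curves $(\tau K,\tau^2D)$, a general $\Omega$ does not occur.

**(T3)** *On a component of the pullback of $\mathcal L_n$ other than $A=0$, no $K_{kk}$ vanishes identically.*

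Otherwise $\operatorname{Tr}(AM^{-2}\Theta_k)$ would vanish on a component of the family obtained by letting $T,T'$ vary. That component is preserved by the connected group of changes of $T,T'$ that fix $TDT'$. For $n\ge2$ the orbit of $\Theta_k$ under this group spans $\mathcal V_n$, so $A=0$.

### 4.2. Separation of scales

To compare the span of the $\Theta_k$ with general subspaces, we add $i$ general directions. Let

$$M(\lambda,y)=M(\lambda)+C(y),\qquad y\in\mathbb C^i,$$

where $C$ is a general linear map into $\mathcal V_n$. Let $\mathcal U=\mathbb T_n$ if $i=0$, and $\mathcal U=\{(\lambda,y):y\ne0\}$ if $i>0$. Let $\mathcal X^\circ_{n,i}$ be the pullback of $\mathcal L_n$ over $\mathcal U$. It has dimension $n+i$; for $i>0$ this holds because $(C,\lambda,y)\mapsto M$ is a submersion. Write $\mathcal X_{n,i}$ for its closure in $\mathcal V_n\times\mathbb C^{n+i}$, and $\mathbb P\mathcal X^\circ_{n,i}$ for its quotient by scaling of $(\lambda,y)$.

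In $\mathbb C^{n+i}$, blow up the proper subspaces $\{y=0,\ \lambda_k=0\text{ for }k\notin\alpha\}$, $\alpha\subseteq\{1,\dots,n\}$, in order of increasing dimension [6]. The complement of $\mathcal U$ becomes a normal crossing divisor with components $\mathcal D_\alpha$. A stratum of codimension $m$ corresponds to an ordered partition $\alpha_0,\dots,\alpha_m$ of the indices. Here $\alpha_0$ may be empty, and so may $\alpha_m$ if $i>0$. Near the stratum, with boundary coordinates $\tau_1,\dots,\tau_m$,

$$\lambda_k=\tau_1\cdots\tau_l\lambda_k'\quad(k\in\alpha_l),\qquad y=\tau_1\cdots\tau_my'.$$

Since the principal minors of $\Omega$ are nonzero, block Gram–Schmidt gives $\mathbb C^n=\mathcal E_0\oplus\dots\oplus\mathcal E_m$. The first $l+1$ summands are spanned by the columns of $T$ indexed by $\alpha_0\cup\dots\cup\alpha_l$, and the others form the kernel of the corresponding rows of $T'$. Near the stratum,

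$$M=g\,(M_0\oplus\tau_1M_1\oplus\dots\oplus\tau_1\cdots\tau_mM_m)\,g^{-1}, \tag{8}$$

with analytic factors. On the stratum itself $g=I$, and $M_l$ is the compression to $\mathcal E_l$ of $\sum_{k\in\alpha_l}\lambda'_k\Theta_k$, with $C(y')$ added when $l=m$.

To prove (8), note that at $\tau_1=0$ the matrix $M$ is invertible on $\mathcal E_0$ and zero on the complement. Split these two parts of the spectrum. The second block is divisible by $\tau_1$, and its first-order term is the compression. Divide by $\tau_1$ and repeat. At each step the divisibility follows from the rank of $M$ on $\tau_l=0$.

The data of each block come from a Schur complement of $\Omega$ and a compression of $C$, so they are again general. By the splitting property, $\mathcal X^\circ_{n,i}$ is locally the pullback of $\prod_l\mathcal L_{|\alpha_l|}$ under $(M_0,\dots,M_m)$. Over the stratum this pullback is

$$\mathcal X^\circ_{|\alpha_0|,0}\times\mathbb P\mathcal X^\circ_{|\alpha_1|,0}\times\dots\times\mathbb P\mathcal X^\circ_{|\alpha_m|,i}, \tag{9}$$

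which has the expected dimension $n+i-m$. So the pullback has no component in the boundary, and it equals the closure of $\mathcal X^\circ_{n,i}$ over the blow-up. In particular, the intersection cycle of this closure with $\mathcal D_\alpha$ is the closure of (9) for $m=1$ and $\alpha_0=\alpha$.

### 4.3. The degree as a multiplicity

Let $\mathcal Y$ be the closure of the set of invertible $K\in\mathcal V_N$ with $K\Omega K$ diagonal. It is a cone of dimension $N$. By (8), its points have the form

$$A=A_0\oplus\dots\oplus A_m,\qquad A_0^2=M_0,\qquad (A_l,M_l)\in\mathcal L_{|\alpha_l|}\quad(l\ge1). \tag{10}$$

Let $K_l$ correspond to $A_l$ in the coordinates of its own block. For $k\in\alpha_l$, the entry $K_{kk}$ equals $(K_l)_{kk}$ plus terms linear in $A_{l+1},\dots,A_m$. Applying (T2) to the last nonzero block shows that $\operatorname{dg}$ vanishes on $\mathcal Y$ only at the origin. Thus $\operatorname{dg}:\mathcal Y\to\mathbb C^N$ is finite, and $\delta_N=\deg\mathcal Y$.

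For $t\ne0$, the closure of $\{(A,\lambda):\lambda\in\mathbb T_N,\ A^2=tM(\lambda)\}$ is isomorphic to $\mathcal Y$, equivariantly for the weights $(1,2)$. Specialization commutes with proper pullback, so its limit over $\mathbb T_N$ as $t\to0$ is $\mathcal X^\circ_{N,0}$. Its limit points over a boundary stratum lie in (9), whose dimension is less than $N$. The whole limit is therefore $\mathcal X_{N,0}$, and

$$\delta_N=e(\mathcal X_{N,0})\big|_{z=2}. \tag{11}$$

### 4.4. The generating function

Put

$$F_i(q)=\sum_{n\ge0}e(\mathcal X_{n,i})\frac{q^n}{n!}.$$

Let $\rho_{n,i}$ be the degree of the pushforward to $\mathcal V_n$ of the closure of $\mathbb P\mathcal X^\circ_{n,i}$, with $\rho_{0,0}=0$. It is a nonnegative integer. Put $\rho_i(q)=\sum_n\rho_{n,i}q^n/n!$, and abbreviate $\nu=\rho_0$ and $\nu_n=\rho_{n,0}$.

First take $i=0$. The coordinate $\lambda_1$ vanishes simply on each $\mathcal D_\alpha$ with $1\notin\alpha$, and nowhere else. By (9) and the projection formula,

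$$z\,e(\mathcal X_{n,0})=\sum_{k=1}^n\binom{n-1}{k-1}\nu_k\,e(\mathcal X_{n-k,0}).$$

This says $zF_0'=\nu'F_0$, so

$$F_0=\exp(\nu/z). \tag{12}$$

Next take $i\ge1$. The coordinate $y_i$ vanishes simply on every $\mathcal D_\alpha$. If $i\ge2$, it also cuts out $\mathcal X^\circ_{n,i-1}$ over $\mathcal U$. Hence

$$zF_1=F_0\rho_1,\qquad zF_i=F_{i-1}+F_0\rho_i\quad(i\ge2).$$

Iterating gives $z^iF_i=F_0\sum_{l=1}^iz^{l-1}\rho_l$.

Once $i\ge v_n$, the map $C$ is onto, and $\mathcal X_{n,i}$ is linearly isomorphic to $\mathcal L_n\times\mathbb C^{n+i-v_n}$. Then $z^ie(\mathcal X_{n,i})=z^{-n}P_n$. Letting $i\to\infty$ one power of $q$ at a time, we obtain

$$\sum_{n\ge0}P_n(z)\frac{(q/z)^n}{n!}=\exp(\nu/z)\sum_{l\ge1}z^{l-1}\rho_l. \tag{13}$$

The last factor equals $1$ at $q=0$ and contains no negative powers of $z$. So $\nu$ is the coefficient of $z^{-1}$ in the logarithm of the left side.

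### 4.5. Growth

We claim that $\nu_n\ge2$ for all $n\ge1$. Formulas (6), (7) and (13) give $\nu_1=\nu_2=2$. Let $n\ge3$. The discriminant of $M(\lambda)$ is a nonconstant form divisible by no $\lambda_k$, so it vanishes somewhere on $\mathbb T_n$. A matrix in $\mathcal V_n$ with a repeated eigenvalue commutes with a square-zero matrix of rank one in $\mathcal V_n$. Thus $\mathcal L_{n,1}$ contributes to $\mathcal X^\circ_{n,0}$, with multiplicity $2^{n-2}$.

By (T3), a general point of this contribution has $K=uv^{\mathsf T}$ with all $u_k\ne0$. Since $u$ is an eigenvector of $D\Omega$, it determines $D$ up to scale. The pushforward is therefore nonzero, which proves the claim. By (11) and (12), $\delta_N$ is at least the Bell number $B_N$, and $\delta_N>\delta_{N-1}$ for $N\ge2$.

For an upper bound, note that at a general point of $\mathcal L_N$ the commutant of $M$ has dimension $N$. So each component of $\mathcal L_N$ is a component of a system of $v_N-N$ bilinear equations and $N$ quadrics in $A$. The multihomogeneous Bézout bound and (5) give $[z^j]P_N\le4^N\binom{N^2}j$.

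By (12), $z^Ne(\mathcal X_{N,0})$ is a polynomial of degree less than $N$. By (13), its coefficients are at most those of $P_N$. Hence $\delta_N\le4^N\binom{N^2}N$ for $N\ge2$. We have proved the following.

**Theorem 1.** *Let $P_n$ be given by (6) for real vectors and by (7) for complex vectors, and put*

$$\nu(q)=[z^{-1}]\log\sum_{n\ge0}P_n(z)\frac{(q/z)^n}{n!}.$$

*The minimal LS error for $N$ linearly independent vectors is an algebraic function of their Gram matrix, whose degree $\delta_N$ is given by*

$$\sum_{N\ge0}\delta_N\frac{q^N}{N!}=\exp\frac{\nu(q)}2.$$

*Moreover $B_N\le\delta_N\le(4\mathrm eN)^N$, so that $\log\delta_N\sim N\log N$.*

## 5. Computational aspects and examples

The logarithm in Theorem 1 is evaluated by the recursion

$$\kappa_n=P_n-\sum_{k=1}^{n-1}\binom{n-1}{k-1}\kappa_kP_{n-k},\qquad\nu_n=[z^{n-1}]\kappa_n.$$

By (13), all lower coefficients of $\kappa_n$ must vanish, which checks the arithmetic. In the real case, (6) gives

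$$\begin{aligned}
P_1&=2,\qquad P_2=4+2z,\qquad P_3=8+12z+8z^2,\\
P_4&=16+48z+76z^2+52z^3+12z^4,\\
P_5&=32+160z+440z^2+680z^3+616z^4+320z^5+80z^6,\\
P_6&=64+480z+2000z^2+5160z^3+8872z^4+10488z^5+O(z^6).
\end{aligned}$$

In the complex case, with $u=z+z^2$, (7) gives

$$P_1=2,\quad P_2=4+2u,\quad P_3=8+12u+12u^2,\quad P_4=16+48u+108u^2+116u^3+28u^4.$$

The resulting values are as follows.

| $N$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| $\nu_N$, real | 2 | 2 | 8 | 52 | 496 | 6288 |
| $\delta_N$, real | 1 | 2 | 8 | 52 | 484 | 5968 |
| $\nu_N$, complex | 2 | 2 | 12 | 116 | | |
| $\delta_N$, complex | 1 | 2 | 10 | 92 | | |

The value $\delta_2=2$ corresponds to Helstrom's formula

$$J=\tfrac12\Big(\operatorname{Tr}G+\sqrt{(\operatorname{Tr}G)^2-4|G_{12}|^2}\Big).$$

## 6. Nonexistence of a closed form

Let $\Gamma_N$ be the monodromy group of (4) as both $\Omega$ and $c$ vary. It is transitive, since the pairs $(K,D)$ form an irreducible variety. The Galois group of $J$ over $\mathbb C(G)$ is a normal subgroup of $\Gamma_N$, because adjoining the $\sqrt{c_k}$ turns (4) into (2). In the spirit of Harris [11], we find a transposition and then prove primitivity.

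### 6.1. A transposition

Let $N\ge3$. Call a matrix *good* if its eigenvalues satisfy $\mu_a+\mu_b\ne0$ for all $a,b$, including $a=b$. The matrix $B=\mathbf 1\mathbf 1^{\mathsf T}-I$ is good, with eigenvalues $N-1$ and $-1$. For each diagonal $\Lambda$ there is therefore a unique $\Xi$ with

$$\Xi B+B\Xi=\Lambda.$$

If $\Xi$ is invertible, put $K_0=\Xi^{-1}$ and $G=K_0^2$. For $V\in\mathcal V_N$ with zero diagonal,

$$\operatorname{Tr}G(K_0+V)^{-1}=\operatorname{Tr}K_0+\operatorname{Tr}(V\Xi V)-\operatorname{Tr}(V\Xi V\Xi V)+\cdots.$$

Thus $K_0$ is a critical point among the matrices with its diagonal. The kernel of the Hessian consists of those $V$ for which $\Xi V+V\Xi$ is diagonal, so it contains $B$.

For $\Lambda=I$, the matrix $\Xi=B^{-1}/2$ is invertible. The kernel equations are then $2(N-1)V_{ab}=r_a+r'_b$ for $a\ne b$, where $r$ and $r'$ are the row and column sums of $V$. Summing them gives

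$$(N-1)r_a+r'_a=\sum_br_b=r_a+(N-1)r'_a.$$

All these row and column sums are therefore equal, and $V$ is a multiple of $B$.

In an orthonormal eigenbasis of $B$, the cubic term on the kernel is determined by

$$\operatorname{Tr}(B\Xi B\Xi B)=\frac12\sum_{a,b}\Lambda_{ab}^2\frac{\mu_a\mu_b}{\mu_a+\mu_b}.$$

This is negative for real traceless $\Lambda\ne0$, because the only positive coefficient multiplies $(\operatorname{Tr}\Lambda/N)^2$.

For general $\Lambda$, then, the Hessian has corank one and the cubic term is nonzero on its kernel. The map $(K,W)\mapsto G$ has a fold there, at which exactly two branches meet. In the variable $X=K^{-1}$, the kernel direction is $Y_0=\Xi B\Xi$. The matrix $Y_0G$ is similar to $B$, hence good. Folds and goodness persist under small changes of $c$. After perturbing and rescaling, we have such a fold $X_0$ for (2).

We must show that no other branches are permuted there, including branches that tend to infinity. Move to a general point of the fold's image, with local equation $\tau=0$. Suppose that a loop around $\tau=0$ takes a branch $X$ to a different branch $X'$.

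The Puiseux expansion of the difference of their critical values begins with $a\tau^\gamma$, where $a\ne0$ and $\gamma$ is not an integer. By (3),

$$X-X'=a\gamma\tau^{\gamma-1}(\nabla\tau+o(1)).$$

So $Y=(X-X')/2$ has the same limiting direction for every such pair. The pair at the fold shows that this direction is $Y_0$.

Every solution of (2) satisfies the quadratic equation $XGX=\operatorname{dg}(XG)$. With $Q=(X+X')/2$, subtracting and adding the equations for $X$ and $X'$ gives

$$QGY+YGQ=\operatorname{dg}(YG),\qquad QGQ+YGY=\operatorname{dg}(QG).$$

The first equation is homogeneous in $Y$. Since $Y_0G$ is good, it determines a unique finite limit for $Q$, which must be $X_0$. The second equation then gives $YGY\to0$. As $Y_0GY_0\neq0$, we get $Y\to0$.

Thus $X$ and $X'$ both tend to $X_0$, and the loop acts as a transposition.

### 6.2. Primitivity

We prove by induction that $\Gamma_N$ is the full symmetric group. This is clear for $N=2$, so let $N\ge3$.

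For general $\Omega$, the fiber of the finite map $\operatorname{dg}:\mathcal Y\to\mathbb C^N$ over a general point of $\{c_N=0\}$ has only two kinds of points:

- a set $\mathcal A$ of matrices $K'\oplus0$, where $K'$ solves (4) for the leading block $\Omega'$ of $\Omega$;
- a set $\mathcal B$ of invertible matrices.

To see this, use (10). The block $A_0$ contributes $|\alpha_0|$ parameters. Each later block contributes at most $|\alpha_l|-1$, since $M_l$ can be scaled without changing $A_l$. A family of singular matrices of dimension $N-1$ therefore has $m=1$. If $N\in\alpha_0$, scaling $A_0$ shows that $K_{NN}=0$ lowers the dimension further. If $N\in\alpha_1$, (T3) shows the same unless $A_1=0$, and then the dimension count requires $\alpha_1=\{N\}$.

All these points are unramified. For $\mathcal B$ this is generic smoothness, since $K_{NN}$ is a coordinate on the space of pairs $(K,D)$. At $K'\oplus0$, linearize the off-diagonal equations of $K\Omega K=D$ with $c$ fixed. Those in the last row and column force the last row and column of the variation to vanish. The rest are the nondegenerate equations for $K'$.

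As $\Omega$ and $c_1,\dots,c_{N-1}$ vary, each kind of point forms an irreducible family. So $\Gamma_N$ has a subgroup $H$ with exactly the two orbits $\mathcal A$ and $\mathcal B$. By induction, $H$ acts on $\mathcal A$ as the full symmetric group. The set $\mathcal B$ is nonempty because $\delta_N>\delta_{N-1}$, and this holds in size two as well.

Suppose that $\Gamma_N$ has a nontrivial block system. Then either $\mathcal A$ is a block, or the points of $\mathcal A$ lie in distinct blocks. In the second case every block meets $\mathcal A$, by transitivity on $\mathcal B$.

*The second case is impossible.* It gives an $H$-equivariant map $\mathcal B\to\mathcal A$. Let $F=\mathbb C(\Omega',c_1,\dots,c_{N-1})$, and let $F'$ be its extension of degree $\delta_{N-1}$ generated by $K'$. Then $F'$ embeds over $F$ in the function field of the smooth variety of invertible pairs $(K,D)$ with $K_{NN}=0$.

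The elements of $F'$ are integral over $F$, so they are regular on the generic fiber of this variety over $F$. Hence $F'$ embeds in every field over which that fiber has a point. This is a form of the Lang–Nishimura argument [17].

We construct a point over a smaller field. Write

$$\Omega'=\begin{pmatrix}\omega&\omega_{12}\\ \omega_{21}&\Omega_{22}\end{pmatrix},\qquad\Omega''=\Omega_{22}-\omega_{21}\omega_{12}/\omega,$$

with $\omega$ a scalar. Let $(K'',D'')$ solve (4) for $\Omega''$ and $(c_2,\dots,c_{N-1})$. Put

$$K=\begin{pmatrix}c_1&-\omega_{12}K''/\omega&1\\-K''\omega_{21}/\omega&K''&0\\1&0&0\end{pmatrix},\qquad D=1\oplus D''\oplus\omega.$$

The matrix $K$ is invertible. Comparing the last $N-1$ rows and columns in $K\Omega K=D$ shows that $K^{-1}DK^{-1}$ has leading block $\Omega'$. This point has degree at most $\delta_{N-2}<\delta_{N-1}$ over $F$, a contradiction.

*The first case is impossible.* By what we just proved and by symmetry, both $\mathcal A$ and its analogue $\mathcal A'$ for $c_{N-1}=0$ would be blocks. Fix a general positive definite $\Omega$ and a small ball around $c^0=(1,\dots,1,0,0)$. Compare $\mathcal A$ and $\mathcal A'$ along a path in this ball that avoids the branch locus and stays close to the positive orthant.

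The positive definite solution belongs to both sets, because its $k$th row and column tend to zero as $c_k\to0$. On the other hand, the fiber over $c^0$ contains a point $K'\oplus0$ with $K'$ invertible, since $\mathcal B$ is nonempty in size $N-1$. Some sheet near this point belongs to $\mathcal A$. None belongs to $\mathcal A'$, because row $N-1$ stays away from zero. So the two blocks meet and are different, a contradiction.

Thus $\Gamma_N$ is primitive. By Jordan's theorem, a primitive group containing a transposition is the full symmetric group. A normal subgroup of it containing a transposition is the whole group. This determines the Galois group of $J$.

For $N\ge3$ we have $\delta_N\ge8$. The alternating group on $\delta_N$ letters is then simple and nonabelian, and is not a subquotient of any smaller symmetric group. It therefore survives the adjunction of radicals, and of roots of polynomials of degree less than $\delta_N$. We arrive at our second result.

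**Theorem 2.** *For real or complex vectors, the Galois group of the minimal LS error over $\mathbb C(G)$ is the symmetric group on $\delta_N$ letters. If $N\ge3$, there is no nonempty open set of positive definite Gram matrices on which this error can be obtained from the entries of $G$ by finitely many arithmetic operations, extractions of roots, and solutions of polynomial equations of degree less than $\delta_N$.*

The same conclusion holds for the optimal vectors as functions of $S$. They determine the error rationally, and we may restrict $S$ to a fixed isometry times the Cholesky factor of $G$, which is given by radicals. It also holds for the optimal detection probability, since $J$ is homogeneous in $G$.

## 7. Connection with the estimation of correlation matrices

We work in the real case. Gaussian maximum likelihood estimation of a correlation matrix $K$ from a sample covariance $G$ minimizes $\log\det K+\operatorname{Tr}(GK^{-1})$. The *maximum likelihood degree* $\ell_N$ is the number of complex critical points for general $G$. We set $\ell_0=1$.

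After rescaling, we may prescribe a general diagonal $c$ for $K$. With $X=K^{-1}$, the critical equations are

$$XGX-X=\operatorname{diag}\lambda,\qquad (XG)_{kk}-c_k\lambda_k=1. \tag{14}$$

A parameter count shows that $\lambda\in\mathbb T_N$ for general $G$. Conversely, every solution of (14) with $\lambda\in\mathbb T_N$ is a critical point.

Use Section 4 with $G=T^{\mathsf T}T$ in place of $\Omega$, and with $A=TXT^{\mathsf T}$. The first equation becomes $A^2-A=M(\lambda)$. Let $\mathcal Y'$ be the closure of its solution set over $\mathbb T_N$. Multiplying $\mathcal Y'$ by $t$ gives the equation $A^2=t(M+A)$.

The substitution $M\mapsto M+A$ preserves $\mathcal L_N$. The argument of Section 4.3 therefore shows that $t\mathcal Y'$ specializes to $\mathcal X_{N,0}$. Thus $\mathcal X_{N,0}$ is the cone at infinity of $\mathcal Y'$, and

$$\deg\mathcal Y'=e(\mathcal X_{N,0})\big|_{z=1}.$$

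We now intersect $\mathcal Y'$ with the $N$ affine hyperplanes in (14). On a stratum, $XG=T^{-1}AT$ is block triangular, so its diagonal can be computed block by block.

There are no intersections at infinity. For $l\ge1$, the homogeneous equations and (T1), applied to $A_lM_l^{-1}$, give $A_l=0$. If $\alpha_0$ is nonempty, they require $c_k=(XG)_{kk}/\lambda_k$ for $k\in\alpha_0$. These ratios are invariant under scaling of $(A_0,\lambda)$, so they range over a set of dimension less than $|\alpha_0|$. A general $c$ avoids this set.

At a finite intersection, each $A_l$ with $l\ge1$ is idempotent and has trace $|\alpha_l|$. Hence $A=A_0\oplus I$, where $A_0$ comes from a critical point for the principal submatrix of $G$ indexed by $\alpha_0$.

Every such point occurs with multiplicity one. Near it, the second block of $A$ is an analytic function of $\lambda$. So the solution set of $A^2-A=M(\lambda)$ is smooth, with the $\lambda_k$, $k\notin\alpha_0$, among its local coordinates, and it agrees there with $\mathcal Y'$. The hyperplane equations with $k\notin\alpha_0$ hold identically when these coordinates vanish, so the Jacobian is block triangular. One block is that of the smaller problem. The other is a matrix independent of $(c_k)_{k\notin\alpha_0}$, minus the diagonal matrix of these $c_k$. Both blocks are invertible for general $c$.

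Bézout's theorem now gives $\deg\mathcal Y'=\sum_k\binom Nk\ell_k$. Combining this with (12) and Theorem 1 proves our last result.

**Theorem 3.** *The maximum likelihood degrees of the Gaussian correlation model are determined by the real LS degrees through*

$$\sum_{N\ge0}\ell_N\frac{q^N}{N!}=\exp(\nu(q)-q)=\exp(-q)\Big(\sum_{N\ge0}\delta_N\frac{q^N}{N!}\Big)^2.$$

For $N=2,\dots,6$ this gives $3,\ 15,\ 109,\ 1077,\ 13695$, in agreement with the computations in [1].
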